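\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\D}{\Diamond}
\newcommand{\B}{\blacksquare}

\title{Dual Characterizations of the Strong Proximity Rules beyond Distributivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subordination algebras provide a semantics for input/output logic over nonclassical bases. Over distributive lattices, the strong proximity rules (SL1) and (SL2) are known to correspond to first-order conditions on the space of prime filters. We determine how far this extends to other varieties $\V$ of lattices, taking as dual space the relational structure of irreducible filters and ideals. If $\V$ is $n$-distributive for some $n$, then (SL2) has a first-order dual characterization. The least number of variables in such a characterization is exactly $w(\V)+2$, where $w(\V)$ is an invariant defined by explicit lattice identities. Over every other variety, (SL2) has no topology-free dual characterization in any language: two subordination algebras have the same dual space and the same canonical extension, and only one of them satisfies the rule. The order-dual results hold for (SL1). The dichotomy for (SL1) also holds for the left-to-right half of the rule (S9), and, over modular varieties, for (S9) itself.
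\end{abstract}

\section{Introduction}

Input/output logic \cite{MT} treats a normative system as a set of pairs of formulas closed under chosen rules. De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite{source} interpreted such systems on subordination algebras, over a wide range of base logics, and characterized closure rules in two steps. The first step turns a rule into a modal inequality, and does not use distributivity. The second step turns the inequality into a first-order condition on a dual space, and is carried out for distributive lattices. It recovers results of Celani \cite{Celani}, and gives new characterizations of the rules (CT), (S9), (SL1) and (SL2) (cf.~\cite[Propositions 4.4 and 4.5]{source}). The last two are the strong proximity axioms of Jung and S\"underhauf \cite{JS}, which van Gool \cite{vG} studied on arbitrary lattices.

The second step has since been extended to permission systems \cite{alg} and to an infinite class of conditions \cite{inv}, still over distributive lattices. The correspondence and canonicity theory for general lattices \cite{CP,DRP} does not apply to (S9), (SL1) and (SL2), whose inequalities are analytic inductive only in the distributive sense. Correspondence results without distributivity are available on spaces of \emph{all} filters \cite{BDGM}; however, those spaces contain a copy of the lattice itself, and do not specialize to spaces of prime filters.

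The present paper determines the lattice varieties over which the second step is possible for (SL1) and (SL2), and the number of variables it requires. Our dual spaces consist of irreducible filters and ideals and carry no topology; in the distributive case they are equivalent to the relational structures of \cite{Celani,source}. The dividing line is Huhn's $n$-distributivity \cite{Huhn}. To each nontrivial variety $\V$ we attach a \emph{width} $w(\V)$, which is finite iff $\V$ is $n$-distributive for some $n$, and we prove the following.
\begin{enumerate}[label=(\alph*)]
\item If $w(\V)$ is finite, then every inequality in $\bot,\top,\wedge,\vee,\D$ has a first-order dual characterization over $\V$ (cf.~Theorem \ref{thm:positive}). This holds although canonicity, on which the proofs in \cite{source} rest, can fail (cf.~Proposition \ref{prop:noncanonical}).
\item In that case, $w(\V)+2$ variables are necessary and sufficient to characterize (SL2), even in infinitary logic (cf.~Theorem \ref{thm:exact}).
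\item If $w(\V)$ is infinite, then (SL2) is not determined by the dual space, nor by the canonical extension (cf.~Theorem \ref{thm:negative}).
\end{enumerate}
For instance, over $2$-distributive lattices (SL2) needs exactly six variables, whereas (SL1) has no dual characterization.

The proof of (a) adapts the minimal join-cover argument of Nation \cite{Nation} and of Santocanale and Wehrung \cite[Lemma 5.1]{SW}. The proof of (b) encodes graphs in subordination algebras and then applies the standard method of extension axioms and pebble games \cite{KV}. For (c), we give a countable set two compact topologies, and use the failure of $n$-distributivity to build one operator which is compatible with both.

\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the notions of subordination algebra, dual space and width, and provides the constructions used in our examples. Section \ref{sec:finite} proves the matching upper and lower bounds for finite width. Section \ref{sec:infinite} constructs the counterexamples for infinite width. Section \ref{sec:appl} classifies the negation-free conditions of \cite[Proposition 3.7]{source} and computes the bounds for some familiar varieties. Section \ref{sec:concl} lists what remains open.

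\section{Preliminaries}\label{sec:prelim}

\subsection{Subordination algebras}

A \emph{variety} is a nontrivial variety of lattices in the signature $\{\wedge,\vee\}$, so it contains all distributive lattices. An identity which fails in a variety fails in a finitely generated, hence bounded, member. From now on, lattices are bounded, with $\bot\neq\top$. We write $\two$ for the two-element lattice, and $[\,\cdots]\in\two$ for the truth value of a statement.

\begin{definition}
A \emph{subordination algebra} is a pair $\bS=(A,\prec)$, where $A$ is a lattice and, for every $a\in A$, the set $\{b\mid a\prec b\}$ is a filter and $\{b\mid b\prec a\}$ is an ideal. It is \emph{$\V$-based} if $A\in\V$. Its \emph{order dual} is $\bS^\partial:=(A^\partial,\succ)$.
\end{definition}

We write $\V^\partial$ for the variety of order duals of members of $\V$. We consider the following conditions.\footnote{In \cite{source}, (SL2) is printed with the two auxiliary subordinations reversed. We use the order dual of (SL1). This is the condition which matches the inequality given there, and it is (P5) in \cite{alg}.}
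\begin{center}
\begin{tabular}{rl}
(T) & $a\prec b\ \&\ b\prec c\Rightarrow a\prec c$\\
(D) & $a\prec c\Rightarrow\exists b\,(a\prec b\ \&\ b\prec c)$\\
(CT) & $a\prec b\ \&\ a\wedge b\prec c\Rightarrow a\prec c$\\
(SL1) & $c\prec a\vee b\Rightarrow\exists a'\exists b'\,(a'\prec a\ \&\ b'\prec b\ \&\ c\prec a'\vee b')$\\
(SL2) & $a\wedge b\prec c\Rightarrow\exists a'\exists b'\,(a\prec a'\ \&\ b\prec b'\ \&\ a'\wedge b'\prec c)$\\
(S9) & $\exists c\,(c\prec b\ \&\ x\prec a\vee c)\Leftrightarrow\exists a'\exists b'\,(a'\prec a\ \&\ b'\prec b\ \&\ x\leq a'\vee b')$
\end{tabular}
\end{center}
The two halves of (S9) are denoted (S9$\Rightarrow$) and (S9$\Leftarrow$).

\subsection{Canonical extensions and admissible maps}

Let $A^\delta$ be the canonical extension of $A$ \cite{GH}. Meets of elements of $A$ are \emph{closed}, and joins of elements of $A$ are \emph{open}. The letters $k$ and $o$ range over closed and open elements respectively. We use the following standard facts and their order duals.
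\begin{itemize}
\item \emph{Denseness}: every element is a join of closed elements.
\item \emph{Compactness}: if the meet of a (nonempty) down-directed set of closed elements is below $o$, then so is some member of the set.
\item The closed elements form a sublattice $K(A^\delta)$ which is closed under all meets. It is isomorphic to the lattice of filters of $A$ under reverse inclusion. Hence its binary joins commute with down-directed meets, and it satisfies all lattice identities valid in $A$ (cf.~\cite{Gratzer}).
\end{itemize}

For a subordination algebra, put $\D a:=\bigwedge\{b\mid a\prec b\}$ for $a\in A$, and extend $\D$ to $A^\delta$ by
\[\D k:=\bigwedge\{\D a\mid k\leq a\in A\},\qquad \D u:=\bigvee\{\D k\mid k\leq u\}.\]
The map $\B$ is defined dually; that is, it is the $\D$ of $\bS^\partial$. An inequality is \emph{valid} in $\bS$ if it holds in $A^\delta$ under all assignments into $A$. By \cite[Proposition 3.7]{source}, each condition in the following table is equivalent to the validity of the inequality next to it.
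\begin{center}
\begin{tabular}{ll|ll}
\hline
${\prec}\subseteq{\leq}$ & $a\leq\D a$ & (SL2) & $\D(\D a\wedge\D b)\leq\D(a\wedge b)$\\
${\leq}\subseteq{\prec}$ & $\D a\leq a$ & (SL1) & $\B(a\vee b)\leq\B(\B a\vee\B b)$\\
(T) & $\D a\leq\D\D a$ & (S9$\Rightarrow$) & $\B(a\vee\B b)\leq\B a\vee\B b$\\
(D) & $\D\D a\leq\D a$ & (S9$\Leftarrow$) & $\B a\vee\B b\leq\B(a\vee\B b)$\\
(CT) & $\D a\leq\D(a\wedge\D a)$ & &\\
\hline
\end{tabular}
\end{center}
In order to work with $\D$ throughout, we name the order duals of (S9$\Rightarrow$) and (S9):
\[\mathrm{(F)}\quad\D a\wedge\D b\leq\D(a\wedge\D b),\qquad\qquad\mathrm{(F^=)}\quad\D a\wedge\D b=\D(a\wedge\D b).\]

\begin{definition}
A map $f:A^\delta\to B^\delta$ is \emph{admissible} (with respect to $A$ and $B$) if it preserves all joins, it sends closed elements to closed elements, and its right adjoint $f^*$ sends open elements to open elements. For $o\in A^\delta$ open and $k\in B^\delta$ closed, the \emph{test} $\tau_{o,k}$ sends $u$ to $\bot$ if $u\leq o$, and to $k$ otherwise.
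\end{definition}

\begin{lemma}\label{lem:adm}
\begin{enumerate}[label=(\roman*)]
\item Tests are admissible, and so are composites, finite joins and finite tuples of admissible maps.
\item Admissible maps preserve down-directed meets of closed elements.
\item The admissible maps $A^\delta\to A^\delta$ are exactly the maps $\D$ of the subordination algebras based on $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The right adjoint of $\tau_{o,k}$ takes only the values $o$ and $\top$. The right adjoint of a join or of a tuple is a finite meet of right adjoints, and finite meets of open elements are open. The other requirements are immediate.

(ii) If $f(\bigwedge_s k_s)\leq o$, then $\bigwedge_s k_s\leq f^*(o)$. By compactness, $f(k_s)\leq o$ for some $s$. Now apply denseness.

(iii) By \cite[Lemmas 3.1 and 3.6]{source}, $\D k$ is closed, $\B o$ is open, and each of $\D k\leq o$ and $k\leq\B o$ is equivalent to the existence of $a,b\in A$ with $k\leq a\prec b\leq o$. By denseness, $\B$ is right adjoint to $\D$, so $\D$ is admissible. Conversely, if $f$ is admissible, put $a\prec b$ iff $f(a)\leq b$. This defines a subordination algebra. Its $\D$ agrees with $f$ on $A$ because each $f(a)$ is closed, on closed elements by (ii), and everywhere by preservation of joins.
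\end{proof}

\subsection{Subordination spaces}

Let $X(A)$ be the set of join-irreducible elements of the lattice $K(A^\delta)$. They correspond to the \emph{irreducible filters} of $A$, i.e.~the proper filters which are not the intersection of two strictly larger ones. Dually, let $Y(A)$ be the set of meet-irreducible elements of the lattice of open elements. We let $i,j$ range over $X(A)$ and $m$ over $Y(A)$.

If $k\nleq o$, then compactness and Zorn's lemma give a minimal closed $j\leq k$ with $j\nleq o$, and this $j$ belongs to $X(A)$. Hence $X(A)$ is join-dense in $A^\delta$. Dually, $Y(A)$ is meet-dense.

\begin{definition}
The \emph{subordination space} $\bS_*$ of $\bS=(A,\prec)$ is the structure on the disjoint union of $X(A)$ and $Y(A)$, with a unary predicate for each part, and with the relations
\[j\mathrel{I}m\ \text{ iff }\ j\leq m,\qquad\qquad j\mathrel{R}m\ \text{ iff }\ \D j\leq m.\]
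A \emph{dual characterization} of a condition over $\V$ is an isomorphism-closed class $\mathcal C$ of structures such that a $\V$-based $\bS$ satisfies the condition iff $\bS_*\in\mathcal C$. It is \emph{first-order} if $\mathcal C$ is defined by a first-order sentence.
\end{definition}

The two-sorted format is that of \cite{Gehrke}. If $A$ is distributive, then $X(A)$ and $Y(A)$ are the sets of completely join-irreducible and completely meet-irreducible elements of $A^\delta$, and they correspond to prime filters and prime ideals. For prime filters $P$ and $Q$, we then have $P\mathrel{I}(A\setminus Q)$ iff $P\nsubseteq Q$, and $P\mathrel{R}(A\setminus Q)$ iff ${\prec}[P]\nsubseteq Q$. So $\bS_*$ presents the ordered relational structure on which the characterizations of \cite{Celani,source} are stated.

The space $(\bS^\partial)_*$ is obtained from $\bS_*$ by exchanging the two parts and reversing the relations. Hence every result about dual characterizations has an order dual. In counting the variables of a sentence we allow, as usual, a variable to be quantified more than once.

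The next lemma computes the spaces in all our examples. Direct products are the special case in which $g$ is constantly $\bot$.

\begin{lemma}\label{lem:tri}
Let $g:C^\delta\to M^\delta$ be admissible, with $g[C]\subseteq M$, and let
\[C\ltimes M:=\{(c,y)\in C\times M\mid g(c)\leq y\}.\]
\begin{enumerate}[label=(\roman*)]
\item $C\ltimes M$ is a bounded sublattice of $C\times M$, with canonical extension $E:=\{(u,v)\in C^\delta\times M^\delta\mid g(u)\leq v\}$. An element of $E$ is closed (resp.~open) iff both its coordinates are. Both projections are admissible.
\item $X(C\ltimes M)=\{(j,g(j))\mid j\in X(C)\}\cup\{(\bot,j)\mid j\in X(M)\}$.
\item $Y(C\ltimes M)=\{(m,\top)\mid m\in Y(C)\}\cup\{(g^*(m),m)\mid m\in Y(M)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $g$ preserves joins, $E$ is a complete sublattice of the product, from which it inherits compactness. A pair $(k,k')\in E$ of closed elements is the meet of the pairs $(c,g(c)\vee y)$ with $k\leq c\in C$ and $k'\leq y\in M$. A pair $(o,o')\in E$ of open elements is the join of the pairs of the same form with $c\leq o$ and $y\leq o'$. This identifies the closed and the open elements. Any $(u,v)\in E$ is the join of the elements $(k,g(k))$ and $(\bot,k')$ with $k\leq u$ and $k'\leq v$. It is also the meet of the elements $(o,\top)$ and $(g^*(o'),o')$ with $u\leq o$ and $v\leq o'$. This proves denseness. The last two expressions also give the right adjoints of the projections.

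(ii) Since $(k,k')=(k,g(k))\vee(\bot,k')$, every irreducible closed element has one of these two forms. Clearly $(\bot,k')$ is irreducible iff $k'$ is. A proper decomposition of $k$ gives one of $(k,g(k))$. Conversely, if $k$ is irreducible and $(k,g(k))=(k_1,k_1')\vee(k_2,k_2')$, then, say, $k_1=k$, and so $g(k)\leq k_1'\leq g(k)$. Item (iii) is dual.
\end{proof}

Thus each point of $X$ is the least element with a given coordinate above a given point of the corresponding factor. Each point of $Y$ is the greatest element with a given coordinate below a given point of that factor.

\subsection{The width of a variety}

For a finite family $(x_s)_{s\in S}$ and $S'\subseteq S$, write $x(S'):=\bigvee_{s\in S'}x_s$. Following \cite{Henkin}, a monotone map $f$ between lattices is \emph{$d$-additive}, where $d\geq1$, if for every finite family
\[f(x(S))=\bigvee\{f(x(S'))\mid S'\subseteq S,\ |S'|\leq d\}.\]
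It suffices to check this for $|S|=d+1$: a larger family can be split into $d+1$ blocks, and induction applies. A lattice is \emph{$n$-distributive} \cite{Huhn} if all its maps $y\mapsto x\wedge y$ are $n$-additive.

\begin{definition}
The \emph{width} $w(\V)$ is the least $w\geq1$ such that $\wedge:A\times A\to A$ is $w$-additive for all $A\in\V$, i.e.~such that $\V$ satisfies
\[\Big(\bigvee_{s=0}^{w}x_s\Big)\wedge\Big(\bigvee_{s=0}^{w}y_s\Big)=\bigvee_{t=0}^{w}\Big(\big(\bigvee_{s\neq t}x_s\big)\wedge\big(\bigvee_{s\neq t}y_s\big)\Big).\tag{$\mathrm W_w$}\]
If there is no such $w$, then $w(\V):=\infty$.
\end{definition}

\begin{lemma}\label{lem:width}
$w(\V)$ is finite iff $\V$ is $n$-distributive for some $n$. For the least such $n$, we have $n+1\leq w(\V)\leq 2n$.
\end{lemma}
\begin{proof}
$(\mathrm W_1)$ fails in $\two$. For $w\geq2$, substituting $\bot$ for $y_0,x_1,\dots,x_w$ in $(\mathrm W_w)$ gives $(w-1)$-distributivity. Conversely, two applications of $n$-distributivity express $x(S)\wedge y(S)$ as the join of the elements $x(S')\wedge y(S'')$ with $|S'|,|S''|\leq n$. This gives $(\mathrm W_{2n})$.
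\end{proof}

\section{Subordination algebras over varieties of finite width}\label{sec:finite}

A \emph{$\D$-term} is built from variables using $\bot,\top,\wedge,\vee,\D$, and a \emph{$\D$-inequality} is an inequality between $\D$-terms. On closed arguments, $\D$-terms take closed values and preserve down-directed meets. Therefore a $\D$-inequality which is valid in $\bS$ holds under all closed assignments.

An assignment is \emph{$d$-generated} if it is obtained by distributing a list of at most $d$ points of $X(A)$ among the variables, and sending each variable to the join of the points it receives.

\begin{lemma}\label{lem:small}
Let $A$ satisfy $(\mathrm W_w)$, and let $\varphi\leq\psi$ be a $\D$-inequality such that the nesting depth of $\wedge$ in $\varphi$ is at most $e$. Then $\varphi\leq\psi$ is valid in $(A,\prec)$ iff it holds under all $w^e$-generated assignments.
\end{lemma}
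\begin{proof}
Only the `if' direction needs proof. Let $\mathcal K$ be the lattice of closed assignments to the variables of the inequality, a finite power of $K(A^\delta)$, and put $d:=w^e$.

We first show, by induction on terms, that $\varphi:\mathcal K\to K(A^\delta)$ is $d$-additive. Variables and constants are $1$-additive, and $\vee$ and $\D$ preserve $d'$-additivity for every $d'$. Suppose that $\varphi_1$ and $\varphi_2$ are $d'$-additive. Then the pair $(\varphi_1(x(S)),\varphi_2(x(S)))$ is the join of the corresponding pairs for the sets $S'\subseteq S$ with $|S'|\leq d'$. By $(\mathrm W_w)$ in $K(A^\delta)$, the meet of its coordinates is a join of meets involving at most $w$ of these sets. Each such meet is below $(\varphi_1\wedge\varphi_2)(x(S''))$, where $S''$ is the union of the sets involved. So $\varphi_1\wedge\varphi_2$ is $wd'$-additive.

Now suppose that the inequality fails under an assignment $\bar a$ into $A$. Choose $o$ with $\psi(\bar a)\leq o$ and $\varphi(\bar a)\nleq o$. By compactness and Zorn's lemma, there is a minimal $u\leq\bar a$ in $\mathcal K$ with $\varphi(u)\nleq o$. The inequality fails under $u$, since $\psi(u)\leq o$.

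By $d$-additivity and minimality, every irredundant decomposition $u=u_1\vee\dots\vee u_l$ has $l\leq d$. Choose one with $l$ maximal (so $l=0$ if $u=\bot$). Joins in $\mathcal K$ commute with meets of chains, so Zorn's lemma allows us to lower $(u_1,\dots,u_l)$ to a componentwise minimal tuple with join $u$. This tuple is still irredundant; in particular, no $u_s$ is $\bot$. Suppose that $u_s=v\vee v'$ with $v,v'<u_s$, and replace $u_s$ by $v,v'$. Neither $v$ nor $v'$ can be omitted, by minimality, and no other member can be omitted, by irredundancy. This contradicts the maximality of $l$.

So each $u_s$ is join-irreducible in $\mathcal K$. It therefore has one coordinate in $X(A)$ and all others equal to $\bot$. Hence $u$ is $d$-generated.
\end{proof}

\begin{lemma}\label{lem:fo}
For every $\D$-inequality and every $d$, there is a first-order sentence which is true in $\bS_*$ iff the inequality holds under all $d$-generated assignments.
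\end{lemma}
\begin{proof}
Replace each variable by a join of variables ranging over $X(A)$. We define formulas expressing $i\leq\varphi$ and $\varphi\leq m$ by recursion on $\varphi$. By the density of $X(A)$ and $Y(A)$, each of the two yields the other:
\[i\leq\varphi\ \text{ iff }\ \forall m\,(\varphi\leq m\Rightarrow i\mathrel{I}m),\qquad\varphi\leq m\ \text{ iff }\ \forall i\,(i\leq\varphi\Rightarrow i\mathrel{I}m).\]
Now $j\leq m$ is atomic, $\bot\leq m$ and $i\leq\top$ are true, and $\varphi_1\vee\varphi_2\leq m$ and $i\leq\varphi_1\wedge\varphi_2$ are conjunctions. Moreover, $\D\varphi\leq m$ iff $\forall i\,(i\leq\varphi\Rightarrow i\mathrel{R}m)$. The inequality itself is $\forall i\,(i\leq\varphi\Rightarrow i\leq\psi)$. Take the conjunction of its universal closures over the finitely many ways of distributing at most $d$ points.
\end{proof}

These two lemmas together give the following.

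\begin{theorem}\label{thm:positive}
If $w(\V)$ is finite, then every $\D$-inequality has a first-order dual characterization over $\V$.
\end{theorem}

We turn to the lower bound. Fix $\V$ of finite width $w$.

\begin{lemma}\label{lem:config}
There are $L\in\V$, a number $l\geq w$, a partition of $\{1,\dots,l\}$ into nonempty sets $P$ and $Q$, and elements $b,r_1,\dots,r_l\in L$ such that, for all $P'\subseteq P$ and $Q'\subseteq Q$,
\[r(P')\wedge r(Q')\nleq b\quad\text{iff}\quad P'=P\text{ and }Q'=Q.\]
\end{lemma}
\begin{proof}
Take $w$ pairs $(x_s,y_s)$ which refute $(\mathrm W_{w-1})$ in some $L\in\V$, and let $b$ be the value of the right-hand side. Choose a minimal pair $(S,S')$ of index sets with $x(S)\wedge y(S')\nleq b$. Both sets are nonempty. By the choice of $b$, their union contains all $w$ indices. Let $r_1,\dots,r_l$ list the $x_s$ with $s\in S$, followed by the $y_s$ with $s\in S'$.
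\end{proof}

Fix these data. By a \emph{graph} $G$ we mean a finite bipartite graph with nonempty vertex classes $Z_0,\dots,Z_l$ on one side and a class $T$ on the other. A \emph{transversal} is a tuple in $Z_0\times\dots\times Z_l$. Put $Z_P:=\bigcup_{s\in P}Z_s$, $Z_Q:=\bigcup_{s\in Q}Z_s$ and $Z:=Z_P\cup Z_Q$. Let $N(t)$ be the set of neighbours of $t\in T$. For $U\subseteq Z$, put
\begin{align*}
\rho(U)&:=\bigvee\{r_s\mid U\cap Z_s\neq\varnothing\},\\
g(U)&:=\big([U\cap Z_P\neq\varnothing],\ [U\cap Z_Q\neq\varnothing],\ (\rho(U\cap N(t)))_{t\in T}\big).
\end{align*}
These maps are admissible, since they preserve joins, their domain is finite, and their values are both closed and open. Using $g$, define
\[A_G:=\big(\mathcal P(Z)\ltimes(\two\times\two\times L^T)\big)\times L\times\mathcal P(Z_0)\ \in\V.\]
Write the elements of $A_G^\delta$ as $u=\big((U,u_P,u_Q,(u_t)_{t\in T}),u_*,U_0\big)$, and put
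\[\D u:=(\bot,\rho(U),\theta(u)),\]
where
\[\theta(u):=\begin{cases}Z_0&\text{if }u_P=1\text{ or }u_Q=1\text{ or }u_*\nleq b,\\ \bigcup\{N(t)\cap Z_0\mid u_t\nleq b\}&\text{otherwise.}\end{cases}\]
The map $\theta$ is a finite join of tests applied to coordinates. By Lemma \ref{lem:adm}, $\D$ defines a subordination algebra $\bS_G$ on $A_G$.

\begin{lemma}\label{lem:graph}
$\bS_G\models\mathrm{(SL2)}$ iff every transversal of $G$ has a common neighbour.
\end{lemma}
\begin{proof}
Let $u,v\in A_G$ have $\mathcal P(Z)$-coordinates $U,V$. Then $\D(\D u\wedge\D v)$ is $(\bot,\bot,Z_0)$ if $\rho(U)\wedge\rho(V)\nleq b$, and is $\bot$ otherwise. So (SL2) says that
\begin{equation}\label{eq:graph}
\rho(U)\wedge\rho(V)\nleq b\quad\text{implies}\quad\theta(u\wedge v)=Z_0.
\end{equation}

Assume that every transversal has a common neighbour, and that the antecedent of \eqref{eq:graph} holds. Then $U$ and $V$ are nonempty. If both meet $Z_P$, or both meet $Z_Q$, the first clause in the definition of $\theta$ applies to $u\wedge v$. Otherwise, up to symmetry, $U\subseteq Z_P$ and $V\subseteq Z_Q$. By Lemma \ref{lem:config}, we can pick $z_s\in(U\cup V)\cap Z_s$ for each $1\leq s\leq l$. Given $z_0\in Z_0$, let $t$ be a common neighbour of $z_0,\dots,z_l$. Then $u_t\wedge v_t\geq r(P)\wedge r(Q)$, so $u_t\wedge v_t\nleq b$ and $z_0\in\theta(u\wedge v)$.

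Conversely, assume that $(z_0,\dots,z_l)$ has no common neighbour. Put $U:=\{z_s\mid s\in P\}$ and $V:=\{z_s\mid s\in Q\}$, and let $u,v$ be the least elements of $A_G$ with these coordinates. The antecedent of \eqref{eq:graph} holds, and the second clause for $\theta$ applies to $u\wedge v$. By Lemma \ref{lem:config}, $u_t\wedge v_t\nleq b$ only if $t$ is adjacent to all of $z_1,\dots,z_l$. Hence $z_0\notin\theta(u\wedge v)$.
\end{proof}

Let $\mathcal L^d_{\infty\omega}$ be the $d$-variable fragment of first-order logic with arbitrary conjunctions and disjunctions. In a round of the $d$-pebble game on two structures, Spoiler places or moves a pebble from one of $d$ pairs in either structure, and Duplicator places its partner in the other. If Duplicator can ensure forever that the pebbles define a partial isomorphism, then the structures satisfy the same sentences of $\mathcal L^d_{\infty\omega}$ (cf.~\cite{KV}).

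\begin{lemma}\label{lem:pebble}
There are graphs $G$ and $G'$ such that $\bS_G\models\mathrm{(SL2)}$, $\bS_{G'}\not\models\mathrm{(SL2)}$, and the two subordination spaces satisfy the same sentences of $\mathcal L^{l+1}_{\infty\omega}$.
\end{lemma}
\begin{proof}
Say that a graph has property $(\mathrm E_d)$ if, for every set $F$ of at most $d$ vertices, each class contains a vertex outside $F$ with any prescribed adjacencies to the members of $F$ on the opposite side. Take all classes of size $q$, and choose the edges independently with probability $1/2$. Then $(\mathrm E_{l+1})$ consists of polynomially many requirements in $q$, each failing with probability at most $(1-2^{-l-1})^{q-l-1}$. So some graph $G$ has $(\mathrm E_{l+1})$. In particular, all its transversals have common neighbours.

Fix a transversal $\bar z$, and obtain $G'$ by deleting all its common neighbours from $T$. Then $G'$ has $(\mathrm E_l)$. Indeed, requirements for a vertex in some $Z_s$ are met as in $G$. In a requirement for a vertex in $T$, the set $F$ omits one of the $l+1$ members of $\bar z$; we require in addition non-adjacency to that member, and use $(\mathrm E_{l+1})$ in $G$. By Lemma \ref{lem:graph}, $\bS_G$ satisfies (SL2) and $\bS_{G'}$ does not. Since both graphs have $(\mathrm E_l)$, Duplicator wins the $(l+1)$-pebble game on them, respecting the classes.

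It remains to transfer this strategy. The lattice $A_G$ has one coordinate for each vertex, and three further coordinates $P,Q,*$, which we regard as singleton classes without edges. Each coordinate takes values in $\two$ or in $L$, according to its class. By Lemma \ref{lem:tri}, the points of $(\bS_G)_*$ can be identified with the pairs $(c,\lambda)$, where $c$ is a coordinate and $\lambda$ is a point of $X$ or of $Y$ of the corresponding factor. The same holds for $G'$.

Let $(c,\lambda)\in X(A_G)$. If $c\notin Z$, this element has value $\lambda$ at $c$ and $\bot$ elsewhere. If $c\in Z$, it is $((\{c\},g(\{c\})),\bot,\varnothing)$. By the definitions of $g$ and $\D$, the values of $(c,\lambda)$ and of $\D(c,\lambda)$ at a coordinate $c'$ depend only on $\lambda$, on the classes of $c$ and $c'$, and on whether $c$ and $c'$ are equal or adjacent. Moreover, an element lies below $(c',\lambda')\in Y(A_G)$ iff its value at $c'$ is below $\lambda'$. So $I$ and $R$ are determined by these data and $\lambda'$, in the same way for $G$ and $G'$.

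Duplicator therefore wins on the spaces by answering $(c,\lambda)$ with $(\tilde c,\lambda)$, where $\tilde c$ is her answer to $c$ in the game on the graphs, and $\tilde c=c$ for the three extra coordinates.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $w:=w(\V)$ be finite. Over $\V$, the rule $\mathrm{(SL2)}$ has a first-order dual characterization with $w+2$ variables, and no dual characterization definable in $\mathcal L^{w+1}_{\infty\omega}$.
\end{theorem}
\begin{proof}
The second claim follows from Lemma \ref{lem:pebble}, since $l\geq w$. For the first, we use the variables $j_1,\dots,j_w,i,m$. For $S\subseteq\{1,\dots,w\}$, the formulas
\[\alpha_S:=\forall m\Big(\bigwedge_{s\in S}j_s\mathrel{R}m\Rightarrow i\mathrel{I}m\Big),\qquad\beta_S:=\forall m\Big(\bigwedge_{s\in S}j_s\mathrel{I}m\Rightarrow i\mathrel{I}m\Big)\]
express $i\leq\D j(S)$ and $i\leq j(S)$ respectively. For each partition of $\{1,\dots,w\}$ into nonempty sets $S$ and $S'$, consider
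\[\forall j_1\cdots\forall j_w\forall m\Big(\exists i\big(\alpha_S\ \&\ \alpha_{S'}\ \&\ \neg\,i\mathrel{R}m\big)\Rightarrow\exists i\big(\beta_S\ \&\ \beta_{S'}\ \&\ \neg\,i\mathrel{R}m\big)\Big).\]
Since $\D u\nleq m$ iff $\D i\nleq m$ for some $i\leq u$, this sentence says that the inequality for (SL2) holds at all pairs $(j(S),j(S'))$. Points may be repeated, and the inequality is trivial when an argument is $\bot$. So these sentences together cover all $w$-generated assignments, and Lemma \ref{lem:small} applies with $e=1$.
\end{proof}

\section{Subordination algebras over varieties of infinite width}\label{sec:infinite}

Throughout this section, $w(\V)=\infty$. A finite family in a lattice is \emph{independent} if each member meets the join of the others in $\bot$. For an independent family in a modular lattice, $x(S)\wedge x(S')=x(S\cap S')$ for all $S$ and $S'$ (cf.~\cite{Gratzer}).

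\begin{lemma}\label{lem:ultra}
There are $L\in\V$ and elements $a,b,r_t,p_t\in L$, for $t\in\mathbb N$, such that $b\leq a$ and, for all $t$,
\begin{enumerate}[label=(\roman*)]
\item $p_t=r_t\vee p_{t+1}$;
\item $a\wedge p_0\nleq b$;
\item $a\wedge(r_0\vee\dots\vee r_{t-1}\vee p_{t+1})\leq b$.
\end{enumerate}
If $\V$ is modular, we can also arrange that
\begin{enumerate}[label=(\roman*),start=4]
\item the family $a,r_0,\dots,r_{t-1},p_{t+1}$ is independent.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:width}, for each $n\geq 1$ there are $L_n\in\V$ and $a,r_0,\dots,r_n\in L_n$ such that
\[a\wedge\bigvee_{s\leq n}r_s\ \nleq\ b:=\bigvee_{t\leq n}\Big(a\wedge\bigvee_{s\leq n,\,s\neq t}r_s\Big).\]
In $L_n$, put $r_t:=\bot$ for $t>n$, and $p_t:=\bigvee_{t\leq s\leq n}r_s$. Then $b\leq a$, (i) and (ii) hold, and (iii) holds for $t\leq n$. Take a nonprincipal ultraproduct of the $L_n$. The modular refinement is proved in Appendix \ref{app}.
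\end{proof}

Fix these data. Let $\Omega:=\mathbb N\cup\{\omega\}$ be the one-point compactification of $\mathbb N$, and let $\mathcal E$ be $\mathcal P(\Omega)$ with a new top element $\infty$. Consider the sublattices
\[C_0:=\{U\subseteq\Omega\mid U\text{ finite}\}\cup\{\infty\},\qquad C_1:=\{U\subseteq\Omega\mid U\text{ clopen}\}\cup\{\infty\}.\]
Both are dense and compact in $\mathcal E$. With respect to $C_0$, the closed elements are those of $C_0$, and all elements are open. With respect to $C_1$, the closed (resp.~open) elements are $\infty$ and the topologically closed (resp.~open) sets. Thus $C_0^\delta=C_1^\delta=\mathcal E$. Since both lattices are distributive, also $X(C_0)=X(C_1)$ and $Y(C_0)=Y(C_1)$.

Put $r_\omega:=\bigwedge_tp_t\in K(L^\delta)$, and define $h:\mathcal E\to L^\delta$ by
\[h(U):=\bigvee_{t\in U}r_t\quad\text{for }U\subseteq\Omega,\qquad h(\infty):=\top.\]

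\begin{lemma}\label{lem:h}
\begin{enumerate}[label=(\roman*)]
\item $h$ is admissible with respect to both $C_0$ and $C_1$, and $h(\Omega)=p_0$.
\item The following condition holds for $\epsilon=0$ and fails for $\epsilon=1$:
\[a\wedge h(U)\leq b\quad\text{for all }U\in C_\epsilon\setminus\{\infty\}.\tag{$\dagger_\epsilon$}\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Clearly $h$ preserves all joins, and it sends finite sets and $\infty$ to closed elements. This settles the case of $C_0$. Note that $r_s\leq p_t$ for $t\leq s\leq\omega$, and that by compactness
\begin{equation}\label{eq:tail}
r_\omega\leq o\quad\text{implies}\quad p_t\leq o\text{ for some }t\in\mathbb N.
\end{equation}
For $o\neq\top$ we have $h^*(o)=\{t\in\Omega\mid r_t\leq o\}$. By \eqref{eq:tail}, this set is cofinite if it contains $\omega$, so it is open. Also $h^*(\top)=\infty$ is open. An infinite closed $U\subseteq\Omega$ contains $\omega$, and then
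\[h(U)=\bigwedge_{t\in\mathbb N}\big(h(U\cap\{0,\dots,t-1\})\vee p_t\big).\]
Indeed, each term on the right is above $h(U)$, and by \eqref{eq:tail} each open element above $h(U)$ is above one of the terms. So $h(U)$ is closed. For $U=\Omega$, every term equals $p_0$.

(ii) If $U$ is finite, then $h(U)\leq r_0\vee\dots\vee r_{t-1}\vee p_{t+1}$ for large $t$, and Lemma \ref{lem:ultra}(iii) applies. On the other hand, $\Omega\in C_1$ and $a\wedge h(\Omega)\nleq b$.
\end{proof}

The next lemma turns a condition such as $(\dagger_\epsilon)$ into an instance of (SL2).

\begin{lemma}\label{lem:sl2}
Let $B$ and $L$ be any lattices, let $H:B^\delta\to L^\delta$ be admissible, and let $b\in L$. Then
\[\D(x,y,z):=(\bot,\ H(x),\ [x\neq\bot\text{ or }y\nleq b])\]
defines a subordination algebra on $B\times L\times\two$. It satisfies $\mathrm{(SL2)}$ iff $H(x)\wedge H(x')\leq b$ for all $x,x'\in B$ with $x\wedge x'=\bot$. The inequality for $\mathrm{(SL2)}$ holds throughout the canonical extension iff the same is true for all $x,x'\in B^\delta$.
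\end{lemma}
\begin{proof}
The map is admissible by Lemma \ref{lem:adm}. For $u=(x,y,z)$ and $v=(x',y',z')$, we have $\D(\D u\wedge\D v)=(\bot,\bot,[H(x)\wedge H(x')\nleq b])$. The last coordinate of $\D(u\wedge v)$ is $[x\wedge x'\neq\bot\text{ or }y\wedge y'\nleq b]$, which is least when $y=y'=\bot$. Both equivalences follow.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $w(\V)=\infty$, and let $\Phi$ be $\mathrm{(SL2)}$ or $\mathrm{(F)}$. There are $\V$-based subordination algebras $\bS_0\models\Phi$ and $\bS_1\not\models\Phi$ which have the same subordination space and the same canonical extension $(A^\delta,\D,\B)$. If $\V$ is modular, this also holds for $\Phi=\mathrm{(F^=)}$.
\end{theorem}
\begin{proof}
In each of the three cases below we choose a finite lattice $M\in\V$, elements $e\leq e^+$ of $M$, and a join-preserving map $\eta:M\to L$. Define $g:\mathcal E\to M$ by
\[g(\varnothing):=\bot,\qquad g(U):=e\ \text{ for }\varnothing\neq U\subseteq\Omega,\qquad g(\infty):=e^+.\]
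Since $g=\tau_{\varnothing,e}\vee\tau_{\Omega,e^+}$, it is admissible for both $C_0$ and $C_1$. By Lemma \ref{lem:tri}, the lattices $B_\epsilon:=C_\epsilon\ltimes M\in\V$, for $\epsilon=0,1$, have the same canonical extension $B^\delta$ and the same sets $X$ and $Y$. By Lemmas \ref{lem:adm} and \ref{lem:h}, the map
\[H:B^\delta\to L^\delta,\qquad H(U,\mu):=h(U)\vee\eta(\mu)\]
is admissible for both.

In each case, $\bS_\epsilon$ is based on the product of $B_\epsilon$ with a fixed lattice. It is defined by a map $\D$ which does not depend on $\epsilon$, and which is admissible for both values of $\epsilon$ by Lemma \ref{lem:adm}(i). Hence $\bS_0$ and $\bS_1$ have the same canonical extension and the same space, and only the status of $\Phi$ has to be checked.

\smallskip
\emph{Case 1: $\Phi=\mathrm{(SL2)}$.} Let $M:=\two\times\two$, with atoms $e$ and $\alpha$. Put $e^+:=\top$ and $\eta:=\tau_{e,a}$, and define $\bS_\epsilon$ as in Lemma \ref{lem:sl2}. A nonzero element of $B_\epsilon$ has a nonzero $M$-coordinate. So the pairs of nonzero elements with meet $\bot$ are exactly those consisting of $(\varnothing,\alpha)$ and some $(U,e)$ with $U\in C_\epsilon\setminus\{\infty\}$. Their images under $H$ are $a$ and $h(U)$. Hence $\bS_\epsilon\models\mathrm{(SL2)}$ iff $(\dagger_\epsilon)$ holds, and Lemma \ref{lem:h} applies.

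\smallskip
\emph{Case 2: $\Phi=\mathrm{(F)}$ and $\V$ is not modular.} Then $\V$ contains the pentagon $\mathbf N_5=\{0,\nu_1,\nu_2,\nu_3,1\}$, where $\nu_1<\nu_2$. Let $M$ be the sublattice
\[\{(\nu,z)\in\mathbf N_5\times\two\mid z=1\text{ or }\nu\leq\nu_1\},\]
and name its elements
\[e=e^+:=(\nu_1,0),\qquad\beta:=(0,1),\qquad\alpha:=(\nu_3,1),\qquad c:=(\nu_2,1).\]
Then $e\leq c$, $e\nleq\alpha$ and $\alpha\wedge c=\beta\nleq e$. The only elements not below $c$ are $\alpha$ and $\top$. Put $\eta:=\tau_{e,b}\vee\tau_{(\nu_1,1),a}$. Since $b\leq a$,
\[\eta(e)=\bot,\qquad\eta(\beta)=b,\qquad\eta(\alpha)=\eta(c)=\eta(\top)=a.\]
The element $\gamma:=(\infty,c)$ belongs to both $B_\epsilon$, and $(\Omega,e)$ is open for both. On $B^\delta\times L^\delta$, define
\[\D(x,y):=(f(x),H(x)),\qquad\text{where }f:=\tau_{\bot,\gamma}\vee\tau_{(\Omega,e),\top}.\]
Then (F) says that, for all $x,x'\in B_\epsilon$,
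\[f(x)\wedge f(x')\leq f(x\wedge f(x'))\quad\text{and}\quad H(x)\wedge H(x')\leq H(x\wedge f(x')).\]
Both inequalities are trivial if $x'=\bot$ or $x\leq f(x')$. In the remaining instances, $x'=(U,e)$ with $U\in C_\epsilon\setminus\{\infty\}$, so that $f(x')=\gamma$, and $x$ is either $(\varnothing,\alpha)$ or of the form $(V,\top)$. Then $x\wedge\gamma\geq(\varnothing,\beta)$, so $f(x\wedge\gamma)=\top$ and the first inequality holds. If $x=(V,\top)$, then $H(x\wedge\gamma)=H(V,c)=H(x)$, and the second holds too. If $x=(\varnothing,\alpha)$, the second reads $a\wedge h(U)\leq b$. Hence $\bS_\epsilon\models\mathrm{(F)}$ iff $(\dagger_\epsilon)$ holds.

\smallskip
\emph{Case 3: $\Phi$ is $\mathrm{(F)}$ or $\mathrm{(F^=)}$, and $\V$ is modular.} We use data satisfying Lemma \ref{lem:ultra}(iv). Let $M:=\two$, $e:=0$, $e^+:=1$ and $\eta(1):=a$. On $B^\delta\times L^\delta$, define $\D(x,y):=(x,H(x))$. For $u=(x,y)$ and $v=(x',y')$,
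\[\D u\wedge\D v=(x\wedge x',H(x)\wedge H(x')),\qquad\D(u\wedge\D v)=(x\wedge x',H(x\wedge x')).\]
So each of (F) and $(\mathrm F^=)$ says that $H$ preserves binary meets of $B_\epsilon$.

The lattice $B_0$ consists of its top, which $H$ sends to $\top$, and of the pairs $(U,z)$ with $U$ finite. Since $r_\omega\leq p_{t+1}$, the family $a,r_0,\dots,r_{t-1},r_\omega$ is independent in the modular lattice $K(L^\delta)$, for every $t$. Hence $H$ preserves binary meets of $B_0$. In $B_1$, however, $(\Omega,0)\wedge(\varnothing,1)=\bot$, while the images of these elements have meet $p_0\wedge a\neq\bot$.
\end{proof}

Since the canonical extensions coincide, the theorem also excludes characterizations on any other dual structure computed from the canonical extension. One such structure is the frame of completely irreducible elements of \cite{Gehrke}.

\section{Applications}\label{sec:appl}

We first apply the results above to each negation-free condition of \cite[Proposition 3.7]{source}.

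\begin{theorem}\label{thm:class}
Let $\V$ be a variety.
\begin{enumerate}[label=(\roman*)]
\item The conditions ${\prec}\subseteq{\leq}$, ${\leq}\subseteq{\prec}$, $\mathrm{(T)}$, $\mathrm{(D)}$, $\mathrm{(CT)}$ and $\mathrm{(S9{\Leftarrow})}$ have first-order dual characterizations over $\V$.
\item $\mathrm{(SL2)}$ has a dual characterization over $\V$ iff it has a first-order one, iff $\V$ is $n$-distributive for some $n$. The least number of variables is then $w(\V)+2$.
\item Each of $\mathrm{(SL1)}$ and $\mathrm{(S9{\Rightarrow})}$ has a dual characterization over $\V$ iff it has a first-order one, iff $\V^\partial$ is $n$-distributive for some $n$. For $\mathrm{(SL1)}$, the least number of variables is then $w(\V^\partial)+2$.
\item $\mathrm{(S9)}$ has a first-order dual characterization over $\V$ if $w(\V^\partial)$ is finite, and has no dual characterization if $\V^\partial$ has a modular subvariety of infinite width.
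\end{enumerate}
\end{theorem}
\begin{proof}
(i) This is the usual correspondence argument. The first five inequalities have the form $\D^sa\leq\psi(a)$, with $\psi$ a $\D$-term. If such an inequality holds at every $j\in X(A)$, then $\D^sa=\bigvee_{j\leq a}\D^sj\leq\psi(a)$ for all $a$. So it is valid iff it holds under $1$-generated assignments, and Lemma \ref{lem:fo} applies. The inequality for (S9$\Leftarrow$) is equivalent to $\B b\leq\B\B b$, by monotonicity and by the instance $a=\bot$. This is the order dual of the inequality for (D).

Items (ii)--(iv) follow from Lemma \ref{lem:width}, Theorems \ref{thm:positive}, \ref{thm:exact} and \ref{thm:negative}, and order duality.
\end{proof}

\begin{corollary}\label{cor:table}
The least number of variables in a first-order dual characterization is as follows. Here $F$ is a field, and `none' means that no dual characterization exists.
\begin{center}
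\begin{tabular}{lcc}
\hline
Variety & $\mathrm{(SL2)}$ & $\mathrm{(SL1)}$\\
\hline
distributive lattices & $4$ & $4$\\
generated by the subspace lattice of $F^n$, $n\geq2$ & $n+3$ & $n+3$\\
$n$-distributive lattices, $n\geq2$ & $2n+2$ & none\\
modular lattices; all lattices & none & none\\
\hline
\end{tabular}
\end{center}
For the varieties in the last row, $\mathrm{(S9)}$ has no dual characterization either.
\end{corollary}
\begin{proof}
The varieties in the first, second and last rows are self-dual. Distributive lattices have width $2$ by Lemma \ref{lem:width}.

For the second row, let $v\in x(S)\cap y(S)$, and write $v=\sum_sv_s=\sum_sv'_s$ with $v_s\in x_s$ and $v'_s\in y_s$. This linear relation among the $v_s$ and $v'_s$ is a sum of relations of minimal support, each involving at most $n+1$ vectors. So $v$ is a sum of vectors in subspaces $x(S')\cap y(S')$ with $|S'|\leq n+1$, and $(\mathrm W_{n+1})$ holds. The $n$ coordinate lines and the diagonal refute $(n-1)$-distributivity. Hence the width is $n+1$. It follows that modular lattices have infinite width, which gives the last row and the claim about (S9).

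For the third row, take a finite set with a distinguished point $\beta$, and a family of \emph{premises}, which are nonempty sets of at most $n$ points other than $\beta$. Consider the lattice of the subsets which contain $\beta$ whenever they include a premise. Every point of a join lies in the join of at most $n$ of the joinands, so this lattice is $n$-distributive.

First take two disjoint premises $P$ and $Q$ of size $n$. The pairs $(\{s\},\varnothing)$ for $s\in P$ and $(\varnothing,\{s\})$ for $s\in Q$ refute $(\mathrm W_{2n-1})$. So $n$-distributive lattices have width $2n$. Next take the premises $\{\alpha,t\}$ for $0\leq t\leq q$, and put $y_s:=\{0,\dots,q\}\setminus\{s\}$. Then $\beta$ belongs to $\{\alpha\}\vee\bigwedge_{s\neq t}y_s$ for every $t$, but not to $\{\alpha\}\vee\bigwedge_sy_s$. So the order dual of the variety is $q$-distributive for no $q$.
\end{proof}

In the distributive case, inclusion of prime filters and Celani's relation are definable from $I$ and $R$ with three variables. So the lower bound in the first row also applies to the language of \cite[Proposition 4.5]{source}. The conditions given there for (SL1) and (SL2) can be written with four variables, and this number is therefore optimal.

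Secondly, we show that Theorem \ref{thm:positive} cannot be obtained by way of canonicity.

\begin{proposition}\label{prop:noncanonical}
There is a subordination algebra on a $2$-distributive lattice which satisfies $\mathrm{(SL2)}$, but whose canonical extension refutes $\D(\D u\wedge\D v)\leq\D(u\wedge v)$.
\end{proposition}
\begin{proof}
We use the lattice $L$ of \cite[Example 4]{GV}. It consists of $\bot$, $\top$ and the pairs $(t,s)\in\mathbb N^2$ with $t\leq s$, where $(t,s)\leq(t',s')$ iff $t\leq t'$ and $s\geq s'$. Any join of three elements is the join of two of them, so $L$ is $2$-distributive. Put $a:=(0,0)$ and $b:=(0,1)$. Let $d_0:=\bot$, and $d_t:=\bigwedge_{s\geq t}(t,s)\in K(L^\delta)$ for $t\geq1$. The $d_t$ increase, $a\nleq b$, and $a\wedge d_t\leq b$. By compactness, an open element above all the $d_t$ is above some $(1,s)$ and some $(s+1,s')$, whose join is $\top$. So $d_\omega:=\bigvee_td_t=\top$.

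Let $B$ be the distributive lattice $\mathbb N\times\two$ with a top added. Then $B^\delta$ is $(\mathbb N\cup\{\omega\})\times\two$ with a top added. Its closed elements are those of $B$, and all its elements are open. Hence the map given by $H(t,0):=d_t$, $H(t,1):=d_t\vee a$ and $H(\top):=\top$ is admissible. The condition in Lemma \ref{lem:sl2} holds on $B$, but fails at $(\omega,0),(0,1)\in B^\delta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The modal characterizations of (SL1), (SL2) and (S9$\Rightarrow$) in \cite{source} hold over all lattices. We have shown that their dual characterizations extend exactly to the varieties which satisfy the appropriate one of Huhn's laws or their order duals. For (SL1) and (SL2), the number of variables needed is determined by the identities of the variety.

Three questions remain. First, Theorem \ref{thm:class}(iv) settles the two-sided rule (S9) for modular varieties and for the variety of all lattices. It leaves open the case in which $\V^\partial$ has infinite width while all its modular subvarieties have finite width. Second, our counterexamples for (SL2) do not satisfy (T), so we make no claim that the bounds remain optimal within the class of proximity lattices. Third, Theorem \ref{thm:positive} uses all irreducible filters and ideals, and we do not know whether the completely irreducible elements of the canonical extension always suffice.

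\appendix
\section{Proof of Lemma \ref{lem:ultra}(iv)}\label{app}

The argument is a variant of Huhn's construction of diamonds \cite{Huhn}.

\begin{proof}
Work in the modular lattice $L_n$, with $a,b,r_0,\dots,r_n$ as in the proof of Lemma \ref{lem:ultra}. Put $x_s:=r_s$ for $s\leq n$, and $x_{n+1}:=a$. For $s\neq t$, let $x^{st}$ be the join of the $x_l$ with $l\notin\{s,t\}$. Put
\[c_s:=\bigvee_{t\neq s}(x_s\wedge x^{st})\leq x_s,\qquad z:=\bigvee_sc_s.\]
Note that $c_{n+1}=b$.

We claim that $x^{st}\vee c_s=x^{st}\vee c_t$. The joinands $x_s\wedge x^{st}$ and $x_t\wedge x^{st}$ are below $x^{st}$. For $l\notin\{s,t\}$, let $y\leq x^{st}$ be the join of the members with index outside $\{s,t,l\}$. By modularity,
\[y\vee(x_s\wedge x^{sl})=(y\vee x_s)\wedge(y\vee x_t)=y\vee(x_t\wedge x^{tl}).\]
This proves the claim. Since $c_l\leq x^{st}$ for all other $l$, we get $x^{st}\vee z=x^{st}\vee c_s$. By modularity again,
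\[x_s\wedge(x^{st}\vee z)=(x_s\wedge x^{st})\vee c_s=c_s,\qquad(x_s\vee z)\wedge(x^{st}\vee z)=c_s\vee z=z.\]

By the second equation, for each $t$ the family $(x_s\vee z)_{s\neq t}$ is independent in the interval $[z,\top]\in\V$. By the first, $a\wedge z\leq b$, and hence $a\wedge\bigvee_{s\leq n}r_s\nleq z$.

Replace $L_n$ by $[z,\top]$, the elements $a$ and $r_s$ by their joins with $z$, and $b$ by $z$, and define the $p_t$ as before. Then (i)--(iii) hold as before. For $t\leq n$, item (iv) holds because its family is obtained from an independent one by joining some members together. All these properties pass to the ultraproduct.
\end{proof}

\end{document}
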